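# Recurrent Spiking Networks with Rational Weights and One Leak Have Polynomially Many Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete-time leaky integrate-and-fire network that receives a constant input for $T$ steps divides its input space into regions of constant spike train. Without recurrent connections, each neuron contributes $O(T^2)$ boundaries. We count the regions when recurrent connections are allowed and the leaks, the threshold and the recurrent weights are rational.

If the neurons have a single leak in $(0,1)$, there are at most $T^D$ regions, where $D$ is polynomial in the width, the bit length of the parameters and the time constant. No condition on the signs, the connectivity or the stability of the feedback is needed. If the membrane and the synaptic current both retain their past, every fixed rational network has $\exp(O(\log^3T))$ regions.

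The quadratic law itself fails. There are fixed rational networks with leak $1/2$, input dimension $d$ and $O(k+d)$ neurons that have $\Omega(T^{kd/2})$ regions.

## Contents

1. Introduction
2. Motivation and definition of rational r. d.t. LIF-SNNs
3. Complexity of input partitions with one leak
4. Complexity of input partitions with two leaks
5. Construction of networks with many regions

## 1 Introduction

Much of the interest in spiking neural networks comes from the hope that a small network can make up for its size by running longer. A basic test of this hope is the number $N(T)$ of different responses that it can give to a static input within $T$ steps. For feedforward discrete-time leaky integrate-and-fire networks (d.t. LIF-SNNs), [Nguyen et al., 2025] showed that $N(T)$ grows at most quadratically per input direction.

The thesis [Herrmann, n.d.] adds recurrent connections and a decaying synaptic current to this model, obtaining the r. d.t. LIF-SNN. It shows that the regions are cuboids when the input matrix is the identity. It also announces quadratic growth in time, but the draft contains no proof of this. We take up the question for networks with rational parameters, which include all floating-point parameters. The dynamics are evaluated exactly.

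Our main result is that **with one rational leak, a rational threshold and arbitrary rational recurrent weights, $N(T)$ is bounded by a polynomial**. The bound holds even if all initial states are counted together. Such a layer can therefore recall only $O(\log T)$ bits in $T$ steps, although its potentials are exact real numbers. This separates it from the recurrent networks of [Siegelmann and Sontag, 1995] and the continuous-time spiking networks of [Maass, 1996], which simulate Turing machines efficiently at fixed size.

The closest earlier results concern piecewise contractions with *fixed* thresholds. [Lima and Ugalde, 2005] prove a polynomial bound on the number of itineraries of regulatory networks, provided the contraction is so strong that its branches do not overlap. [Kruglikov and Rypdal, 2006] obtain zero entropy for non-expanding conformal piecewise affine maps, extending [Buzzi, 2001]. For interval maps without singular connections, [Gaivão and Nogueira, 2020] also bound the growth rate of the itineraries over a small range of slopes. In our problem the branches may overlap, and changing the input moves the thresholds, so all threshold positions have to be counted at once.

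Among recent work on spiking networks, [Fono et al., 2026] study approximation with recurrent connections, while [Dold et al., 2026] and [Singh et al., 2026] count causal pieces of spike-time models. We know of no published polynomial or quasi-polynomial bound on the regions of recurrent leaky layers.

Section 2 introduces the model and a normal form. Section 3 proves the polynomial bound. Section 4 treats the full model with two leaks, where we obtain only a quasi-polynomial bound. Section 5 shows that the degree of the polynomial can be arbitrarily large, even for scalar input.

## 2 Motivation and definition of rational r. d.t. LIF-SNNs

### 2.1 Motivation

Whether a neuron fires at time $t$ is decided by comparing its input with a number that depends on all earlier spikes of the layer. There are exponentially many such numbers. Without recurrence few of them matter, because spike counts are monotone in the input. Feedback destroys this monotonicity.

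We use a different restriction. A leaky neuron forgets. To examine the $k$-th digit of its input, the network must have spelled out the preceding digits in its last $O(k)$ spike vectors, and it must do so again for every further comparison. We shall see that a rational network with one leak carries only $O(\log T)$ usable bits from one comparison to the next. Each digit that it learns uses up part of this supply.

### 2.2 Definitions

Later layers and the decoder can only merge regions of the first hidden layer, so we define only that layer. We follow [Herrmann, n.d.].

**Definition 2.1.** A **recurrent layer** with $n$ neurons and input $x\in\mathbb R^d$ is given by $s(0)=0$ and

$$
\begin{aligned}
i(t)&=\alpha i(t-1)+Wx+Vs(t-1), & p(t)&=\beta u(t-1)+i(t)+b,\\
s(t)&=H(p(t)-\vartheta 1_n), & u(t)&=p(t)-\vartheta s(t).
\end{aligned}
$$

Here $H=\mathbb 1_{[0,\infty)}$ acts componentwise, $\alpha,\beta\in[0,1]$ and $\vartheta>0$. The layer is **rational** if $\alpha,\beta,\vartheta$ and the entries of $V$ are rational. The parameters $W,b,u(0),i(0)$ may be arbitrary reals.

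**Definition 2.2.** A **region** is the non-empty set of all inputs that produce a given spike train $(s(1),\dots,s(T))$. We write $N(T)$ for the number of regions.

**Notation 2.1.** A *word* is a finite sequence of letters from $\{0,1\}^n$. We write $s[\tau,t)$ for the word $(s(\tau),\dots,s(t-1))$ and $[T]$ for $\{1,\dots,T\}$. The length of a word or an interval is $|\cdot|$. Logarithms have base 2, and $T\ge2$ throughout.

**Definition 2.3.** The layer has **one leak** if $\alpha\beta=0$ and $\lambda:=\alpha+\beta\in(0,1)$. We then put $A:=V-\beta\vartheta I_n$. It has **bit length** at most $B$ if $\lambda$ and the entries of $A$ have a common denominator $q\le2^B$ and all $|A_{jk}|\le2^B$.

The case $\alpha=0$ is the usual recurrent LIF layer. With one leak and $c:=Wx+(1-\alpha)b$, Definition 2.1 gives

$$p(t+1)=\lambda p(t)+As(t)+c,\qquad s(t)=H(p(t)-\vartheta1_n).\tag{1}$$

Let $N^*(T)\ge N(T)$ be the number of spike trains of length $T$ of (1), as $p(1)$ and $c$ both range over $\mathbb R^n$.

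Put $R:=n2^{2B+1}$, $w:=\frac1R\big(p-\frac c{1-\lambda}\big)$ and $y:=\frac1R\big(\vartheta1_n-\frac c{1-\lambda}\big)$. Then (1) becomes

$$w(t+1)=\lambda w(t)+\tfrac1RAs(t),\qquad s(t)=H(w(t)-y).\tag{2}$$

Every component of $\frac1RAs(t)$ has modulus at most $(1-\lambda)/2$. Hence $X:=[-1,1]$ and $[-\frac12,\frac12]$ are invariant for each $w_j$.

**Definition 2.4.** An **orbit** is a solution of (2) with $w(1),y\in X^n$. We write $P(T)$ for the number of spike trains of length $T$ of orbits.

**Lemma 2.1.** *We have $N^*(T)\le T^{2n}P(T)^{2n+1}$.*

*Proof.* While $w_j$ is outside $X$, it moves monotonically towards $X$ and cannot jump over it. So $s_j$ changes at most once before $w_j$ enters $X$. Cut $[T]$ at these changes and at the entry times. There are at most $2n$ cuts, and at most $T^{2n}$ ways to place them.

On each piece, every neuron either has $w_j,y_j\in X$ throughout or has constant $s_j$. In the second case we obtain the same spikes by starting the piece with $w_j=0$ and taking $y_j=\pm1$. Every piece is therefore the spike train of an orbit, and $P$ is non-decreasing. □

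For a neuron $j$ and a word $v=(v_1,\dots,v_m)$ let

$$f_{j,v}(\xi):=\lambda^m\xi+\frac1R\sum_{k=1}^m\lambda^{m-k}(Av_k)_j,$$

so that $w_j(t)=f_{j,s[\tau,t)}(w_j(\tau))$. When $j$ is understood, the *fixed point* of a non-empty word $v$ is that of $f_{j,v}$. A non-empty word $v$ is a **return** of an interval $I$ if $f_{j,v}(I)\cap I\ne\emptyset$.

Let $\gamma\ge2$ be the least integer with

$$\lambda^{\gamma-1}\le\frac{1-\lambda}{100Rq^2}.\tag{3}$$

Since $\ln(1/\lambda)\ge1-\lambda\ge2^{-B}$, we have $\gamma=O\big((B+\log n)/(1-\lambda)\big)$.

**Lemma 2.2.** *Fix a neuron and an interval $I$.*

1. *The fixed point of a return of $I$ is within $2|I|/(1-\lambda)$ of every point of $I$.*
2. *If $|I|\le\lambda^{\gamma m}$, then all returns of $I$ of length at most $m$ have the same fixed point.*

*Proof.* If $\xi$ and $f_{j,v}(\xi)$ lie in $I$ and $z$ is the fixed point, then $(1-\lambda^{|v|})|\xi-z|\le|I|$. This gives the first part.

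The fixed point of a word of length $k\le m$ is an integer divided by $R(q^k-(q\lambda)^k)$. Two distinct such points differ by at least $1/(Rq^{2m})$. The fixed points of two returns differ by at most $4\lambda^{\gamma m}/(1-\lambda)$, which is smaller by (3). □

This is the familiar exponential separation of affine systems with arithmetic coefficients, see [Hochman, 2014]. It is the only use of rationality in the next section.

## 3 Complexity of input partitions with one leak

For feedforward layers the following is known.

**Theorem 3.1.** *If $\alpha=0$ and $V=0$, then $N(T)\le\big(\frac{T^2+T+2}2\big)^n$. If moreover $n\ge d$, then $N(T)\le\sum_{k=0}^d\binom nk\big(\frac{T^2+T}2\big)^k$.*

*Proof.* See [Nguyen et al., 2025]. □

We show that polynomial growth survives arbitrary rational feedback.

**Theorem 3.2.** *There is an absolute constant $C$ such that every rational recurrent layer with $n$ neurons, one leak $\lambda\in(0,1)$ and bit length at most $B$ satisfies*

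$$N(T)\le N^*(T)\le T^D\quad\text{for all }T\ge2,\qquad D:=Cn^5\left(\frac{B+\log n}{1-\lambda}\right)^4.$$

We shall describe one random procedure that outputs the spike train of any given orbit with probability at least $T^{-O(n^4\gamma^4)}$. The procedure keeps an interval for each threshold $y_j$. It also keeps a measure on words, which predicts the spikes leading up to the comparisons that these intervals leave undecided.

In each round it cuts the intervals at quantiles of the predictions. Either the weight of the correct predictions doubles, or one interval reaches a new scale. Both can happen only $O(\log T)$ times. Cutting at quantiles is the one-dimensional case of the cuttings of [Chazelle and Friedman, 1990].

In the proof, $T$ is fixed and all implied constants are absolute. We put

$$K:=16\gamma,\qquad G:=4K\gamma,\qquad\Delta:=1+G\lceil\log(4G)\rceil,\qquad Q:=n(K+1).$$

### 3.1 The cost of an unknown past

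We first measure how much the state at a time $\tau$ can influence later spikes.

**Definition 3.1.** Divide the non-negative integers into consecutive **blocks**: first $G$ blocks of length 1, then $G$ blocks of length 2, then $G$ blocks of length 4, and so on. Given an orbit and a start time $\tau$, a time $t\ge\tau$ belongs to the block that contains $t-\tau$.

A time $t\le T$ in a block of length $h$ is **close** for neuron $j$ if

$$w_j(t)\in I_h:=\big[y_j-\tfrac12\lambda^{\gamma h},\,y_j+\tfrac12\lambda^{\gamma h}\big].$$

It is a **switch** if it is close and $s_j(t)$ differs from the spike at the preceding close time of the same block. The **size** of a switch is the number of close times of $j$ in its block.

The elements $a$ of a block of length $h$ satisfy $G(h-1)\le a<2Gh$. In particular, only blocks of length at most $T$ occur.

**Lemma 3.1.** *Each neuron has at most one switch per block. The product of the sizes of all its switches is at most $T^\Delta$.*

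*Proof of Lemma 3.1.* We omit the index $j$. The words between consecutive close times of a block are returns of $I_h$ of length less than $h$. By Lemma 2.2 they have a common fixed point $z$. Along the close times, $w(t)-z$ is therefore a constant multiple of $\lambda^t$. This sequence is monotone, so there is at most one switch.

If $t'$ is a switch and $t$ is the preceding close time, then $w(t')$ lies between $z$ and $y$, and

$$0<|w(t')-z|\le|y-z|\le|w(t)-z|.\tag{4}$$

Number the blocks that contain a switch in temporal order, and let $h_1\le h_2\le\dots$ be their lengths. Each length occurs at most $G$ times, so $h_{k+\Delta}\ge4Gh_{k+1}$. We claim that the close times of block $k+\Delta$ are at least $h_k$ apart.

Otherwise $I_{h_{k+\Delta}}$ has a return $v$ of length less than $h_k$. Let $z$ be its fixed point. The word $v$ is also a return of $I_{h_k}$ and of $I_{h_{k+1}}$, so (4) holds with this $z$ in both blocks $k$ and $k+1$.

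Let $t_1$ be the switch of block $k$, let $t_3$ be the switch of block $k+1$, and let $t_2$ be the close time preceding $t_3$. Then $t_1<t_2<t_3$ and $t_3-t_1<m:=2Gh_{k+1}$. Both $w(t_1)$ and $w(t_3)$ lie in the closed interval $I$ between $z$ and $y$. By Lemma 2.2 and (3),

$$|I|\le\frac{2\lambda^{2\gamma m}}{1-\lambda}\le\lambda^{\gamma m}.$$

Now $v$ and $s[t_1,t_3)$ are returns of $I$ of length at most $m$, so $s[t_1,t_3)$ fixes $z$. The word $s[t_2,t_3)$ fixes $z$ as well. It follows that

$$|w(t_2)-z|=\lambda^{t_2-t_1}|w(t_1)-z|<|y-z|,$$

which contradicts (4). This proves the claim.

The switch in block $k+\Delta$ thus has size at most $h_{k+\Delta}/h_k$. The first $\Delta$ switches have sizes at most $h_1,\dots,h_\Delta$. The product of these bounds telescopes to a product of at most $\Delta$ block lengths. □

For $\tau\le t\le T+1$, let $\nu(\tau,t)$ be the number of blocks that begin at a time in $[\tau,t)$. Define

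$$\kappa(\tau,t):=4^{n\nu(\tau,t)}\prod\text{size}^2,$$

where the product runs over the switches of all neurons in $[\tau,t)$. At most $2G\log T$ blocks occur, so Lemma 3.1 gives

$$1=\kappa(\tau,\tau)\le\kappa(\tau,t)\le T^\Gamma,\qquad\Gamma:=4nG+2n\Delta=O(n\gamma^3).\tag{5}$$

### 3.2 Partial knowledge of the thresholds

**Definition 3.2.** A **bracket** for neuron $j$ is a pair $(J,r)$ of an interval $J\subset X$ and an integer $r\in[T]$ with the following properties, where $L:=Kr$.

- (B1) $|J|\le2\lambda^{r-1}$.
- (B2) If $r<T$, then $J^+:=J+[-2\lambda^L,2\lambda^L]$ has no return of length less than $r$.

A bracket $(J',r')$ **refines** $(J,r)$ if $J'\subset J$ and $r'\ge r$. An orbit **fits** the brackets $(J_j,r_j)_{j\in[n]}$ if $y_j\in J_j$ for all $j$.

The pair $(X,1)$ is a bracket, and shrinking $J$ preserves (B1) and (B2).

**Definition 3.3.** Let brackets be given. The **cylinder** of a word $v$ for neuron $j$ is $f_{j,v'}(X)$, where $v'$ is the suffix of $v$ of length $\min(|v|,L_j)$. Neuron $j$ is **open** after $v$ if this cylinder meets $J_j$. It is open **early** if $|v|<L_j$, and open **late** otherwise.

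For an orbit, a pair $(t,j)$ with $L_j<t\le T$ is **critical** if $j$ is open after $s[t-L_j,t)$. We then call $t$ a critical time of $j$.

We use three consequences of the definitions.

- The cylinder of $s[\tau,t)$ contains $w_j(t)$. If the orbit fits and $j$ is not open, the cylinder lies on one side of $J_j$ and so *forces* the value of $s_j(t)$.
- If $(t,j)$ is critical, then $w_j(t)\in J_j^+$. Critical times of $j$ are therefore at least $r_j$ apart. If $r_j=T$, there are none.
- Longer suffixes give smaller cylinders. Refining the brackets can therefore only remove critical pairs.

**Lemma 3.2.** *For any brackets there is a random rule for continuing words with the following property. Suppose an orbit fits the brackets, $\tau\le t\le t'\le T+1$, and $[t,t')$ contains at most $m$ critical pairs. Then the continuation of $s[\tau,t)$ begins with $s[\tau,t')$ with probability at least*

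$$2^{-m-2n}\,\frac{\kappa(\tau,t)}{\kappa(\tau,t')}.$$

*Proof of Lemma 3.2.* For every neuron and every block, independently draw a fair bit and an integer $e\ge0$, the latter with probability $\frac1{(e+1)(e+2)}$. Append letters one at a time. The current block is the one containing the length of the current word. The component $j$ of the next letter is chosen as follows.

- If $j$ is not open, take the forced value.
- If $j$ is open late, toss a fair coin.
- If $j$ is open early, use the bit and the integer $e$ of the current block. For $e=0$ always take the bit. For $e\ge1$ take the bit on the first $e$ such occasions that the rule meets in this block, and its complement afterwards.

Along the orbit, late occasions are critical pairs. They contribute a factor of at least $2^{-m}$.

Consider an early occasion at word length $a$, in a block of length $h\ge2$. Then $Kr_j>a\ge Gh/2=2K\gamma h$, so $r_j-1\ge2\gamma h$. At this time

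$$|w_j-y_j|\le2\lambda^a+2\lambda^{r_j-1}\le4\lambda^{2\gamma h}\le\tfrac12\lambda^{\gamma h},$$

so the time is close. By Lemma 3.1, the spikes of $j$ at the early occasions of one block within $[t,t')$ change at most once. If they do change, the switch of that block lies in $[t,t')$. In a block of length 1 they cannot change.

The draw for one neuron and one block is thus correct with probability at least $1/4$ if there is no change, and at least $1/(4\,\text{size}^2)$ if there is one. At most one block meets $[t,t')$ without beginning in it. Multiplying these factors gives the claim. □

The next lemma moves a very short bracket to a new scale. The new scale may be much larger than the old one, but the costs of successive moves telescope.

**Lemma 3.3.** *Let $(J,r)$ be a bracket with $r<T$ and $|J|\le2\lambda^{Kr}$. One can choose a refinement at random, allowing failure, so that the following holds. For every $y\in J$, some refinement $(J',r')$ with $y\in J'$ is chosen with probability at least $(r/r')^2/(64\gamma^2)$. All refinements that can be chosen satisfy $r'\ge\min(2r,T)$.*

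*Proof of Lemma 3.3.* If $J^+$ has no return of length less than $2r$, choose $(J,\min(2r,T))$.

Otherwise let $v$ be such a return and $z$ its fixed point. Take $\xi\in J^+$ with $f_{j,v}(\xi)\in J^+$. A shorter non-empty word that fixes $z$ maps $\xi$ to a point between $\xi$ and $f_{j,v}(\xi)$, so it is also a return of $J^+$. By (B2), *every non-empty word that fixes $z$ has length at least $r$.* By Lemma 2.2 and (3), every $y\in J$ satisfies

$$|y-z|\le\frac{12\lambda^{Kr}}{1-\lambda}\le\lambda^{Kr/2}.$$

With probability $1/3$ choose the bracket $(J\cap[z-\lambda^T,z+\lambda^T],T)$. For each sign and each integer $k\ge K$ with $kr/2<T$, choose with probability $1/k^2$

$$J':=J\cap\big(z\pm[\lambda^{r/2}\delta,\delta]\big),\qquad r':=\Big\lfloor\frac k{4\gamma}\Big\rfloor r,\qquad\text{where }\delta:=\lambda^{kr/2}.$$

The probabilities sum to at most 1 and the intervals cover $J$. Empty intervals count as failure. We have $4r\le r'<T$ and $k\le8\gamma r'/r$, which gives the stated probability. Also $|J'|\le\delta\le\lambda^{r'}$, so (B1) holds.

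It remains to check (B2). Put $\varepsilon:=(1-\lambda)/50$. Since $Kr'\ge2kr$, (3) gives $2\lambda^{Kr'}\le\varepsilon\lambda^{r/2}\delta$. Hence

$$J'^+\subset z\pm\big[(1-\varepsilon)\lambda^{r/2}\delta,\,(1+\varepsilon)\delta\big].$$

The interval $z\pm[0,(1+\varepsilon)\delta]$ has length at most $\lambda^{kr/4}\le\lambda^{\gamma r'}$, and $v$ is one of its returns. By Lemma 2.2, a return of $J'^+$ of length less than $r'$ would fix $z$. It would then have length at least $r$, and would map $J'^+$ to within $(1+\varepsilon)\lambda^r\delta$ of $z$. This is impossible for a return, because $(1+\varepsilon)\lambda^{1/2}<1-\varepsilon$. □

### 3.3 Counting the spike trains

**Definition 3.4.** Let brackets and an orbit be given, let $\pi$ be a measure on words of length at most $T$, and let $\omega>0$. A time $t$ is **$(\pi,\omega)$-covered with lag $m$** if there are times $\tau\le t'\le t$ such that $[t',t)$ contains at most $m$ critical pairs and

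$$\pi\big(s[\tau,t')\big)\ge\frac\omega{\kappa(\tau,t')}.$$

A **state** consists of brackets, a measure $\pi$ of total mass at most 1, a number $\omega>0$ and an integer $E\ge0$. It is **valid** for an orbit if the orbit fits the brackets and every critical time with at least $E$ critical pairs strictly before it is $(\pi,\omega)$-covered with lag $nQ$.

Coverage and validity are preserved by any refinement that the orbit fits, since refinements only remove critical pairs and $\kappa$ does not depend on the brackets.

**Lemma 3.4.** *There is a random rule that either fails or changes a state in one of two ways.*

- *A **doubling** replaces $(\omega,E)$ by $(2\omega,E+nQ)$ and keeps all $r_j$.*
- *A **deepening** keeps $(\omega,E)$, replaces one $r_j<T$ by some $r_j'\ge\min(2r_j,T)$, and keeps the others.*

*For every orbit for which the old state is valid, some new state that is valid for this orbit has probability at least $2^{-O(n^3\gamma)}\prod_j(r_j/r'_j)^2$.*

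*Proof of Lemma 3.4.* Number the neurons so that $r_1\le\dots\le r_n$. Put

$$m:=(n+1)Q,\qquad\eta:=\frac{2^{-m-2n}}{m+1},\qquad\Lambda:=\frac{2n}\eta.$$

Then $\Lambda$ is an integer and $\log\Lambda=O(n^2\gamma)$.

*The rule.* Treat $j=1,\dots,n$ in turn, always using the current brackets. If $r_j=T$, put $\pi_j:=0$ and go on. Otherwise do the following.

1. Draw a word from $\pi$ and a uniform number $e\in[m+1]$. Continue the word by Lemma 3.2, and stop the $e$-th time that $j$ is open late, before appending the next letter. Discard the word if this does not happen by length $T$. The stopped words define a measure $\mu$ of mass at most 1. The rule computes this measure; the draws serve only to define it.

2. The cylinders of these words for neuron $j$ have radius $\lambda^{L_j}$. Choose a set $Z$ of at most $\Lambda$ quantiles of their centres, so that the centres in each component of $\mathbb R\setminus Z$ have $\mu$-mass at most $1/\Lambda$.

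   Call the intervals $J_j\cap[z-\lambda^{L_j},z+\lambda^{L_j}]$, $z\in Z$, *short*. The rest of $J_j$ consists of at most $\Lambda+1$ intervals, which we call *light*. The cylinders that meet a given light interval have their centres in one component of $\mathbb R\setminus Z$, so they have mass at most $1/\Lambda$.

3. Replace $J_j$ by one of these at most $2\Lambda+1$ intervals, chosen uniformly. If it is short, apply Lemma 3.3 to it and stop, keeping $\pi,\omega,E$. This is a deepening. If it is light, let $\pi_j$ be $\Lambda\mu$ restricted to the words whose cylinder meets the new $J_j$, and go on. The mass of $\pi_j$ is at most 1.

If no deepening occurs, finish with the measure $(\pi_1+\dots+\pi_n)/n$ and the numbers $2\omega$ and $E+nQ$. This is a doubling.

*Validity.* Fix an orbit for which the old state is valid. At every choice take an interval containing $y_j$, using in a deepening the one provided by Lemma 3.3. These choices have the stated probability. A deepening only refines the brackets, so it preserves validity.

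For a doubling, we prove the following statement by induction on $j$. For $j=n$ it says that the new state is valid.

> After neuron $j$ has been treated, every critical time of a neuron $j'\le j$ with at least $E+jQ$ critical pairs before it is $(\pi_1+\dots+\pi_j,\,2n\omega)$-covered with lag $jQ$.

For $j'<j$ this follows from the induction hypothesis. So let $t$ be such a critical time of $j$ itself. We count critical pairs with respect to the brackets just before $j$ is treated. There are at least $E+jQ$ of them before $t$.

The window $[t-L_j,t)$ contains at most $K$ critical times of each neuron $j'\ge j$, because these are at least $r_{j'}\ge r_j$ apart. We distinguish two cases.

*Case 1: the window contains a critical time of a neuron $j'<j$.* Let $t^*$ be the last such time. Then $[t^*,t)$ contains at most $n+nK=Q$ critical pairs, so at least $E+(j-1)Q$ pairs precede $t^*$. By induction, $t^*$ is covered with lag $(j-1)Q$. Hence $t$ is covered with lag $jQ$.

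*Case 2: it contains no such time.* The window then contains at most $nK<Q$ critical pairs, so there is a last critical time $t^*<t-L_j$. Again $[t^*,t)$ contains at most $Q$ pairs, and at least $E$ pairs precede $t^*$. Since the old state is valid, there are $\tau\le t'\le t^*$ such that $[t',t)$ contains at most $nQ+Q=m$ critical pairs and $\pi(s[\tau,t'))\ge\omega/\kappa(\tau,t')$.

As $t-\tau>L_j$, neuron $j$ is open late after $s[\tau,t)$. This is one of its first $m+1$ late occasions from time $t'$ on. Lemma 3.2 therefore gives

$$\mu\big(s[\tau,t)\big)\ge\frac{\eta\,\omega}{\kappa(\tau,t)}.$$

The pair $(t,j)$ is still critical after $J_j$ has been replaced, so the cylinder of $s[\tau,t)$ meets the new interval. Thus $\pi_j(s[\tau,t))\ge2n\omega/\kappa(\tau,t)$, and $t$ is covered with lag 0. □

*Proof of Theorem 3.2.* Start with all brackets equal to $(X,1)$, with $\pi$ the unit mass on the empty word, and with $\omega=1$ and $E=0$. This state is valid for every orbit, as we may take $\tau=t'=t$ in Definition 3.4.

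Apply Lemma 3.4 until $\lfloor\Gamma\log T\rfloor+1$ doublings have occurred. At most $n\lceil\log T\rceil$ deepenings can occur on the way. Then continue the empty word to length $T$ by Lemma 3.2, using the final brackets, and output the result. This procedure does not depend on any orbit.

Now fix an orbit. There are $O(n\gamma^3\log T)$ rounds, and the factors $(r_j/r_j')^2$ telescope to at least $T^{-2n}$. So the final state is valid for the orbit with probability at least $T^{-O(n^4\gamma^4)}$.

In the final state $\omega>T^\Gamma$. By (5), and since $\pi$ has mass at most 1, no time can be covered. Validity then means that the last critical time, if there is one, has fewer than $E$ critical pairs before it. The orbit thus has at most $E+n=O(n^3\gamma^4\log T)$ critical pairs in total. By Lemma 3.2 with $\tau=t=1$, the last step outputs its spike train with probability at least $2^{-E-3n}T^{-\Gamma}$.

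Each of the $P(T)$ spike trains is therefore output with probability at least $T^{-O(n^4\gamma^4)}$. These events are disjoint, so $P(T)\le T^{O(n^4\gamma^4)}$. Lemma 2.1 and the bound on $\gamma$ finish the proof. □

Because the theorem counts all initial states, it also limits memory.

**Corollary 3.1.** *Consider a layer as in Theorem 3.2. Suppose that one of $2^k$ messages is stored in its state in any way, for example by a time-varying input, and that the input is constant afterwards. If the message is determined by the next $T\ge2$ spike vectors, then $T\ge2^{k/D}$.*

*Proof.* These spike vectors solve (1) for some $p(1)$ and $c$. Hence $2^k\le N^*(T)\le T^D$. □

**Remark 3.1.** Algorithm 1 of [Herrmann, n.d.] makes one recursive call for each region at each time $t\le T$. For a layer as in Theorem 3.2 it therefore makes $O(T^{D+1})$ calls.

**Remark 3.2.** The remaining cases with $\alpha\beta=0$ are elementary. If $\lambda=0$, each neuron contributes at most $2^n$ hyperplanes. If $\lambda=1$, the effect of the past spikes on $p_j(t)$ is a multiple of $1/q$ of size $O(T)$, so each neuron contributes $O(T^2)$ parallel hyperplanes. Thus every rational layer with $\alpha\beta=0$ has polynomially many regions.

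## 4 Complexity of input partitions with two leaks

If $\alpha$ and $\beta$ are both positive, a neuron has two state variables and the proof of Lemma 3.1 no longer applies. We can still exclude growth of order $\exp(T^\varepsilon)$ for every $\varepsilon>0$.

**Theorem 4.1.** *For every rational recurrent layer, with any $\alpha,\beta\in[0,1]$, there is a constant $C$ such that $N(T)\le\exp(C\log^3T)$ for all $T\ge2$.*

We derive this from a statement about general linear subthreshold dynamics.

**Proposition 4.1.** *Let $M\in\mathbb Q^{m\times m}$, $F\in\mathbb Q^{m\times n}$, $U\in\mathbb Q^{n\times m}$ and $a>0$. Suppose that every eigenvalue of $M$ equals 1 or has modulus less than 1. Then the system*

$$z(t+1)=Mz(t)+Fs(t),\qquad s(t)=H(Uz(t))$$

*has $\exp(O(\log^3T))$ spike trains of length $T$ with $\|z(1)\|\le T^a$. The implied constant depends on $M,F,U$ and $a$.*

As in [Buzzi, 2001] and [Kruglikov and Rypdal, 2006], we count the branches that meet at one point. Rationality makes this count available on windows proportional to the known past. We use the standard fact that $k$ affine functions on $\mathbb R^m$ have $O(k^m)$ sign vectors in $\{-,0,+\}^k$.

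*Proof of Proposition 4.1.* Let $\Pi_1$ be the spectral projection of $M$ for the eigenvalue 1, and let $\Pi_0:=I_m-\Pi_1$. There is $\rho\in(0,1)$ with $\|M^k\Pi_0\|=O(\rho^k)$, and $M^k\Pi_1$ is a polynomial in $k$ of degree less than $m$.

**1. Labels.** Put $\zeta(t):=\sum_{k<t}M^{t-1-k}\Pi_1Fs(k)$, and call $(t,\zeta(t))$ the *label* at time $t$. It is determined by $t$ and the integer vectors $\sum_{k<t}k^es(k)$ for $0\le e<m$. So there are $T^{O(1)}$ possible labels. The label at time $t$ and the letter $s(t)$ determine the next label.

For $t>\ell$ and $v=s[t-\ell,t)$ define

$$\hat z:=M^{t-1}\Pi_1z(1)+\zeta(t)+\sum_{k=1}^\ell M^{\ell-k}\Pi_0Fv_k.$$

Then $z(t)-\hat z=M^\ell\Pi_0z(t-\ell)$ has norm $O(T^a\rho^\ell)$. Let $\ell_0:=\lceil C_0\log T\rceil$ with $C_0$ sufficiently large. For $\ell\ge\ell_0$ we obtain

$$\|Uz(t)-U\hat z\|_\infty\le\varepsilon:=\rho^{\ell/2}.\tag{6}$$

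**2. Dictionaries.** A set $\mathcal D$ of words of length $\ell$ *serves* an initial state with $\|z(1)\|\le T^a$ if it contains all subwords $s[t-\ell,t)$, $\ell<t\le T+1$. We prove the following claim for $\ell_0\le\ell\le T/2$.

> There are $(|\mathcal D|T)^{O(1)}$ sets of words of length $2\ell$, each of size at most $|\mathcal D|\,T^{O(1)}$, such that every initial state served by $\mathcal D$ is served by one of them.

For each $v\in\mathcal D$, each label and each $j$, consider the two affine functions $(U\hat z)_j\pm\varepsilon$ of $z(1)$. Together they have $(|\mathcal D|T)^{O(1)}$ sign vectors. Fix one. Let $\mathcal D'$ consist of all subwords of length $2\ell$ that arise from initial states served by $\mathcal D$ with this sign vector. We have to bound $|\mathcal D'|$.

Call $(t,j)$ *near* if $|(U\hat z)_j|\le\varepsilon$. The label and the preceding $\ell$ letters tell us whether $(t,j)$ is near. If it is not, they determine $s_j(t)$ by (6). If it is, then $|(Uz(t))_j|\le2\varepsilon$.

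**3. Near pairs in a window.** Let $h:=\lfloor c\ell\rfloor$, where $c>0$ is a small constant. We take $C_0\ge1/c$, so $h\ge1$. For $0\le k<h$ we have

$$(Uz(t+k))_j=(UM^kz(t))_j+e_{k,j},$$

where the rational number $e_{k,j}$ depends on $s[t,t+k)$. Consider the equations $(UM^kz)_j+e_{k,j}=0$ in the unknown $z$, one for each near pair $(t+k,j)$. After multiplication by a common denominator of size $2^{O(h)}$, their coefficients are integers of size $2^{O(h)}$.

Suppose they have no common solution. By Cramer's rule, some combination of at most $m+1$ of them, with integer coefficients of size $2^{O(h)}$, has zero linear part and a non-zero integer constant term. Evaluating it at $z(t)$ gives $1\le2^{O(h)}\rho^{\ell/2}$. This is false when $c$ is small enough, independently of $C_0$.

So there is a common solution $z^*$, and for every near pair

$$(Uz(t+k))_j=\big(UM^k(z(t)-z^*)\big)_j.$$

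The spikes at near pairs can thus be read from the sign vector of $z(t)-z^*$ under the $nh$ rows of $U,UM,\dots,UM^{h-1}$. There are $T^{O(1)}$ such sign vectors. One of them, together with the label at $t$ and the preceding $\ell$ letters, determines the next $h$ letters one after another.

A word in $\mathcal D'$ is therefore specified by its first half, one label and $O(1/c)$ sign vectors. This proves the claim.

**4. Iteration.** Start with the set of all $2^{n\ell_0}=T^{O(1)}$ words of length $\ell_0$. If $T<\ell_0$, this already proves the proposition. Otherwise apply the claim until the word length $\ell$ satisfies $\ell\le T<2\ell$.

This takes at most $\log T$ steps. All dictionaries therefore have size $\exp(O(\log^2T))$, and each step multiplies their number by $\exp(O(\log^2T))$. At the end there are $\exp(O(\log^3T))$ dictionaries. A spike train is determined by its prefix and its suffix of length $\ell$, which lie in a common dictionary. □

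*Proof of Theorem 4.1.* Put $c:=Wx$. Unrolling Definition 2.1 gives $p_j(t)=g_tc_j+O(T^2)$ with $g_t\ge1$, uniformly over all spike histories and all $t\le T$. Hence there is a constant $C_1$ such that truncating every $c_j$ to $[-C_1T^2,C_1T^2]$ changes no spike up to time $T$.

The vector $z(t):=(i(t),p(t),c,b,\vartheta1_n)$ obeys a system as in Proposition 4.1. Its matrix is rational and block triangular with eigenvalues $\alpha$, $\beta$ and 1. After the truncation, $\|z(1)\|\le T^a$ for a constant $a$. □

We do not know whether the bound in Theorem 4.1 can be replaced by a polynomial.

## 5 Construction of networks with many regions

Theorem 3.1 gives degree at most $2\min(n,d)$ for feedforward layers. With recurrence, the degree can grow with the product of the width and the input dimension.

**Theorem 5.1.** *For all $k,d\ge1$ there is a recurrent layer with $\alpha=0$, $\beta=\frac12$, $\vartheta=1$, input dimension $d$ and $O(k+d)$ neurons such that $N(T)=\Omega(T^{kd/2})$ as $T\to\infty$. All its parameters are rational and independent of $T$.*

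The network stores $k$ integers as time differences between periodically firing neurons. It uses them to locate $k$ binary digits in each input coordinate.

**Lemma 5.1.** *A layer with $\alpha=0$, $\beta=\frac12$ and $\vartheta=1$ can contain the following units, for any rational weight vector $a$ and any rational $\theta$.*

1. *A **comparator** for $x_j$. It has a variable $v$ with $v(1)=0$ and $v(t+1)=\frac12v(t)+\langle a,s(t)\rangle$, and it fires exactly if $v(t)\le(1-2^{-t})x_j$.*
2. *A **gate**, which fires at time $t$ exactly if $\langle a,s(t-1)\rangle\ge\theta$.*

*A network of such units needs at most two neurons per unit, and all its parameters are rational.*

*Proof of Lemma 5.1.* We may prescribe the rows of $A=V-\frac12I_n$ in (1). For a comparator take the row $-a$, the input $x_j/2$, the bias $\frac12$ and $u(0)=1$. By induction $p(t)-1=(1-2^{-t})x_j-v(t)$.

Give every unit a delayed copy, and write $s'(t)=s(t-1)$ for the spikes of the copies. For a gate, choose the row of $A$ that contributes $\langle a,s(t)\rangle-\frac12\langle a,s'(t)\rangle$, no external input, the bias $(1-\theta)/2$ and $u(0)=1-\theta$. A copy is itself a gate of this kind, with one input and $\theta=\frac12$, and it serves as its own delayed input. A simultaneous induction gives $p(t)-1=\langle a,s(t-1)\rangle-\theta$ for all gates and copies. □

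*Proof of Theorem 5.1.* Let $\ell$ be large and $L:=4\ell$. The network will not depend on $\ell$. For each choice of integers

$$1\le D_{1,1}<\dots<D_{1,k}<D_{2,1}<\dots<D_{d,k}\le\ell$$

consider the input

$$x_j:=2^{-L}\Big(1+\sum_{e=1}^k2^{-D_{j,e}}+2^{-2\ell}\Big)<2^{1-L},\qquad j\in[d].$$

We show that these $\binom\ell{kd}$ inputs give different spike trains within $16k\ell^2$ steps.

**1. Clocks.** There are comparators $c_0,\dots,c_k$ for $x_1$, with

$$v(t+1)=\tfrac12v(t)+c_e(t)-\tfrac14m_e(t).$$

Here $c_e(t)$ is the spike of the clock itself. The gate $m_e$ repeats this spike one step later if the controller enables it, and $m_0=0$. All clocks fire at time 1.

After a spike at time $t_0$ we have $v(t_0+1)=1+\eta$ with $0\le\eta<2^{-L}$. If $m_e$ is disabled, then $v(t_0+1+a)=2^{-a}(1+\eta)$ until the next spike. If it is enabled, then $v(t_0+1+a)=2^{-a-1}(1+2\eta)$ for $a\ge1$.

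The firing level $(1-2^{-t})x_1$ is always below $2^{1-L}$, and it is at least $2^{-L}(1+2^{1-L})$ for $t>L$. So the next spike comes after $L+1$ steps in the first case and after $L$ steps in the second. Let $\delta_e$ be the number of steps by which $c_e$ fires ahead of $c_0$. It starts at 0 and increases by 1 whenever $m_e$ fires.

**2. Sensors.** For each $j\in[d]$ there is a comparator for $x_j$ with

$$v(t+1)=\tfrac12v(t)+\sum_{e=0}^kg_e(t).$$

The gate $g_e$ repeats the spike of $c_e$ one step later if the controller enables it.

**3. Controller.** A *period* runs from just after one spike of $c_0$ up to and including the next. The controller is started by the first spike of $c_0$. It passes through the stages $(j,e)\in[d]\times[k]$ in lexicographic order and then stops. In stage $(j,e)$ it repeats a cycle of three periods.

- In the first period it enables $m_e$, which increases $\delta_e$ by 1.
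- In the second period it enables $g_0,\dots,g_e$.
- One step after the end of the third period it reads sensor $j$. If the sensor fires, it moves to the next stage.

One-hot shift registers for $j$, for $e$ and for the position in the cycle implement this with $O(k+d)$ gates. Their updates take a bounded number of steps after a spike of $c_0$. As long as all $\delta_e\le\ell$, no clock fires during the next $3\ell$ steps, so the updates finish in time.

**4. Correctness.** We show by induction that stage $(j,e)$ ends exactly when $\delta_e=D_{j,e}$. At its start $\delta_e=D_{j-1,e}<D_{j,e}$, where $D_{0,e}:=0$, and $\delta_{e'}=D_{j,e'}$ for $1\le e'<e$.

If the second period of a cycle ends at $t_0$, the sensor is read at $t=t_0+L+2\ge3L$. At that time

$$v(t)=2^{-L}\Big(1+\sum_{e'=1}^{e-1}2^{-D_{j,e'}}+2^{-\delta_e}\Big)+\rho,\qquad0\le\rho\le(k+1)2^{-4L},$$

where $\rho$ comes from earlier cycles.

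If $\delta_e<D_{j,e}$, then $2^{-\delta_e}\ge\sum_{e'\ge e}2^{-D_{j,e'}}+2^{-\ell}$. Hence $v(t)>x_j$ and the sensor is silent. If $\delta_e=D_{j,e}$, then

$$x_j-v(t)\ge2^{-L-2\ell}-\rho\ge2^{-t}x_j$$

for large $\ell$, and the sensor fires.

**5. Counting.** Stage $(j,e)$ lasts $D_{j,e}-D_{j-1,e}$ cycles. These durations are visible in the spike train and determine all $D_{j,e}$. There are at most $k\ell$ cycles of $3(4\ell+1)$ steps each. So $N(16k\ell^2)\ge\binom\ell{kd}$ for all large $\ell$. Since $N$ is non-decreasing, the theorem follows. □

**Remark 5.1.** The decoder $\sum_t2^{-t}s(t)$ separates all spike trains, so the theorem also counts output values. Taking $d=1$ and $k\ge5$ shows that the growth can be more than quadratic for scalar input.

Replacing $W$ by $I_n$ can only increase $N(T)$. With $k=d$ we therefore obtain layers with $W=I_n$ whose number of cuboids grows with degree $\Omega(n^2)$, compared with at most $2n$ for $V=0$. We have not determined the optimal degree between this bound and that of Theorem 3.2.
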